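# A Short Proof of d-Separation for Credal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short, self-contained proof of Cozman's separation theorem for *credal networks*: if variables have finitely many values and every joint value has positive lower probability, then d-separation implies independence, in Walley's sense, in the strong extension. The original proof invokes the d-separation theorem for Bayesian networks. Here that theorem is proved as well, by an induction whose only operation on paths is the addition of one arrow. The passage to credal sets is then a change of weights in Bayes rule. The same argument removes the positivity assumption, provided that one conditions by regular extension on events of positive upper probability.

*Key words:* Credal networks; Strong extensions; Bayesian networks; d-separation; Irrelevance and independence.

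## 1 Introduction

A Bayesian network lets its user read independence relations from a graph, through the criterion of d-separation [11]. A credal network replaces the numerical assessments of a Bayesian network by convex sets of assessments. It is not obvious that the criterion survives this change, because mixtures of probability measures generally lose the independence relations of their components.

The central separation result of Cozman's theory of credal networks [2, Theorem 11] is that the criterion does survive in the *strong extension*, for finite-valued variables and positive lower probabilities. The published proof (see also [1,3]) takes its main step from the d-separation theorem for Bayesian networks. Any complete account of the result must include that step.

There are two classical ways to supply it, and each has one difficult point. Verma and Pearl delete a childless node and use induction; the difficulty arises when the node is observed [13]. Lauritzen et al. split the network into disconnected parts; the difficulty arises when a path has converging arrows at a node that is neither observed nor an ancestor of an observed node [9].

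The contribution of this article is the remark that *neither difficulty ever has to be faced*. If some childless node is unobserved, the easy deletion step applies. If every childless node is observed, then every node is observed or is an ancestor of an observed node, and the splitting argument applies at once. The result is a complete proof that relies on no earlier theorem.

## 2 Article roadmap

Sections 3 to 5 fix notation and definitions. Section 6 states the results and compares the argument with earlier ones, and Section 7 concludes. The proofs are in Appendix A; the first two of them form the entire proof of Cozman's theorem.

## 3 Terminology and notation

There are finitely many variables, each with finitely many values. Bold capitals denote collections of variables, and bold lower case letters denote their values. A collection may be empty, in which case it has a single value. The symbol $\sum_{\mathbf X}$ denotes a sum over the values of $\mathbf X$. Probability mass functions are called *densities*, and one letter is used for a joint density, its marginals and its conditionals. The convex hull of a set $\mathcal P$, that is, the set of its finite mixtures, is $\operatorname{conv}\mathcal P$.

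## 4 Graphical models

Take a directed acyclic graph $G$ whose nodes are variables, and write $\mathrm{pa}(W)$ for the parents of $W$. A *table* for $W$ is a nonnegative function $t_W$ of $W$ and $\mathrm{pa}(W)$ such that $\sum_W t_W=1$. A *Bayesian network* selects one table per node and represents the joint density

$$p=\prod_W t_W. \tag{1}$$

A *path* is a sequence of distinct nodes in which consecutive nodes are joined by an arrow, in either direction. An interior node of a path is a *collider* if both of its arrows on the path point to it.

**Definition 1** *A path is* active *given $\mathbf Z$ if each of its colliders is in $\mathbf Z$ or has a descendant in $\mathbf Z$, and none of its other nodes is in $\mathbf Z$. For pairwise disjoint $\mathbf X$, $\mathbf Y$, $\mathbf Z$, the collections $\mathbf X$ and $\mathbf Y$ are* d-separated *by $\mathbf Z$ if no path from $\mathbf X$ to $\mathbf Y$ is active given $\mathbf Z$.*

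This is the standard definition [8,11], to which [2] refers. (The paraphrase in [2, Section 4] omits the proviso that a node of $\mathbf Z$ blocks a path only when it is not a collider.)

## 5 Credal sets and credal networks

A *credal set* is a closed convex set of densities [10]. Given a joint credal set $K$ and an event $B$, the lower and upper probabilities of $B$ are the minimum and maximum of $q(B)$ over $q\in K$. When the lower probability is positive, the conditional credal set is

$$K(\mathbf X|B)=\{q(\mathbf X|B): q\in K\}.$$

The following concepts are due to Walley [14, Chapter 9].

**Definition 2** *The collection $\mathbf Y$ is* irrelevant *to $\mathbf X$ given $\mathbf Z$ if $K(\mathbf X|\mathbf y,\mathbf z)=K(\mathbf X|\mathbf z)$ for all $\mathbf y,\mathbf z$. Two collections are* independent *given $\mathbf Z$ if each is irrelevant to the other given $\mathbf Z$.*

The formulation in [2] asks only that the two sets have the same convex hull, which equality implies.

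A *credal network* attaches a local credal set $K(W|\pi)$ to each node $W$ of $G$ and each value $\pi$ of $\mathrm{pa}(W)$.

**Definition 3** *Let $\mathcal P$ be the set of all densities (1) such that $t_W(\cdot,\pi)\in K(W|\pi)$ for every $W$ and $\pi$. The* strong extension *of the network is $K=\operatorname{conv}\mathcal P$.*

## 6 Strong extensions: Separation and independence

### 6.1 Factorization and the separation theorem

The graph enters only through the next lemma. It is the d-separation theorem for Bayesian networks [13] in product form, and it needs no positivity.

**Lemma 4** *Suppose $\mathbf X$ and $\mathbf Y$ are d-separated by $\mathbf Z$. For each density $p$ of the form (1) and each value $\mathbf z$, there are nonnegative functions $f$ and $g$ such that*

$$p(\mathbf x,\mathbf y,\mathbf z)=f(\mathbf x)\,g(\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y. \tag{2}$$

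The proof deletes childless nodes outside $\mathbf Z$ for as long as there are any. A deleted member of $\mathbf X$ or $\mathbf Y$ is replaced by its parents outside $\mathbf Z$. When the deletions stop, erasing the arrows that leave $\mathbf Z$ disconnects the two collections.

**Example 5** *Take the graph $X\leftarrow U\to Z_1\to W\to Y$ with one more arrow $W\to Z_2$, and let $\mathbf Z=\{Z_1,Z_2\}$. First $X$ is replaced by $U$, and $Y$ by $W$. The only childless node is now $Z_2$, so the deletions stop. Erasing $Z_1\to W$ leaves the parts $\{U,Z_1\}$ and $\{W,Z_2\}$, and*

$$f=\sum_U t_X\,t_U\,t_{Z_1},\qquad g=\sum_W t_Y\,t_W\,t_{Z_2}.$$

Cozman's theorem follows from the lemma and Bayes rule.

**Theorem 6 (Cozman [2, Theorem 11])** *Let $K$ be the strong extension of a credal network, and suppose every joint value of the variables has positive lower probability. If $\mathbf X$ and $\mathbf Y$ are d-separated by $\mathbf Z$, then $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf Z$ in $K$.*

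The proof uses only that $\mathcal P$ consists of positive densities of the form (1). The local credal sets therefore need not be finitely generated, and the selections from them may be linked by arbitrary constraints.

### 6.2 Relation to previous proofs

The individual steps of the argument are known. The deletion step is that of cases 1, 2 and 4 in Verma and Pearl's proof [13, Theorem 2], which is the closest earlier work. Its simplest instance is Shachter's removal of barren nodes [12]. Splitting a product across a separation is the method of Lauritzen et al. [9]. Erasing the arrows that leave $\mathbf Z$ is part of Darwiche's test for d-separation [4, Chapter 4]. The change of weights is the standard reason why conditioning preserves convexity [10].

What is offered here is the way these steps are combined: the induction never deletes a node of $\mathbf Z$, and it stops where d-separation has become plain disconnection. No earlier use of this combination is known to the present author. It saves the following work.

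- **Inductive proofs.** The longest case in [13], case 3, deletes a node of $\mathbf Z$. It joins two active paths at that node to show that one side can absorb the node's unobserved parents. It then removes the node from the conditioning set and restores it through the semi-graphoid axioms. That case does not occur here.

- **Proofs by disconnection.** These use a moral graph [9], a pruned graph [4], a string diagram [7] or a proof-net [6]. Independence follows quickly from disconnection, but one must still derive disconnection from Definition 1, and a connecting path need not be active. For example, take the arrows $U\to X$, $U\to W$, $Y\to W$, $W\to X$, with $\mathbf Z$ empty. Restriction to $X$, $Y$ and their ancestors removes nothing, yet the path $X\leftarrow U\to W\leftarrow Y$ is inactive. Such paths must be rerouted; see [15, Section 16.2.2] for a recent account. At the point where the present induction stops, every connecting path is already active.

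- **Proofs with repeated nodes.** Joining paths is easy if nodes may repeat, but a further lemma is then needed to return to paths with distinct nodes (compare [8, Lemma 1]). Here a path is only ever extended to the node just deleted, so no repetition can arise.

- **The credal step.** The proof in [2] uses two facts of convex analysis: conditional lower expectations are attained at extreme points, and lower expectations determine a credal set. Here the two conditional sets are compared directly.

Some of these proofs reach further than Lemma 4; for instance, [13] covers all semi-graphoids. Theorem 6 does not need that generality.

### 6.3 Zero probabilities

Cozman leaves the removal of positivity to future work [2, Section 6]. The answer depends on the conditioning rule. One common rule is *regular extension* [14, Appendix J]: for an event $B$ of positive upper probability, put

$$K(\mathbf X|B)=\{q(\mathbf X|B): q\in K,\ q(B)>0\}.$$

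Under this rule the proof extends with little effort, because $f$ and $g$ are built from disjoint groups of tables.

**Theorem 7** *Let $K$ be a strong extension as in Definition 3, with no positivity assumption, and condition by regular extension. If $\mathbf X$ and $\mathbf Y$ are d-separated by $\mathbf Z$, then $K(\mathbf X|\mathbf y,\mathbf z)=K(\mathbf X|\mathbf z)$ whenever $(\mathbf y,\mathbf z)$ has positive upper probability. The same holds with $\mathbf X$ and $\mathbf Y$ exchanged.*

Unlike Theorem 6, this result uses the freedom to select the tables of different nodes separately.

**Example 8** *Take binary variables $X$ and $Y$ with no arrows, and link the selections so that $\mathcal P$ contains only the point masses at $(0,0)$ and $(1,1)$. Then $K(X)$ contains every density for $X$, whereas $K(X|Y=0)$ contains only the point mass at $0$.*

## 7 Conclusion

The separation theorem for strong extensions reduces to one question about a graph: is there an unobserved childless node? If so, the node can be deleted. If not, the joint density splits. Bayes rule carries the resulting independence to the convex hull.

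The argument depends on the credal set being generated by densities of the form (1), so it does not address natural extensions. For the natural extension under irrelevance, a more restrictive and asymmetric separation criterion is known [5]. It would be interesting to know whether a similar induction shortens its proof.

## A Proofs

**PROOF (Lemma 4).** Use induction on the number of nodes. Throughout, $\mathbf Z$ is fixed at $\mathbf z$.

*Case 1: every childless node is in $\mathbf Z$.* (This includes the empty graph.) Following arrows from any node leads to a childless node, so every node is in $\mathbf Z$ or has a descendant in $\mathbf Z$.

Erase the arrows that leave nodes of $\mathbf Z$. Let $\mathbf C$ be the union of the resulting connected components that meet $\mathbf X$, and let $\mathbf D$ contain all other nodes. On a path of remaining arrows from $\mathbf X$ to $\mathbf Y$, any node of $\mathbf Z$ would be a collider, so the path would be active in $G$. Hence $\mathbf Y\subseteq\mathbf D$.

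Each node lies in the same component as its parents outside $\mathbf Z$. Thus the tables of nodes in $\mathbf C$ have all their free arguments in $\mathbf C$, and likewise for $\mathbf D$. Summing Expression (1) gives

$$p(\mathbf x,\mathbf y,\mathbf z)=\Bigg(\sum_{\mathbf C\setminus(\mathbf X\cup\mathbf Z)}\ \prod_{W\in\mathbf C}t_W\Bigg)\Bigg(\sum_{\mathbf D\setminus(\mathbf Y\cup\mathbf Z)}\ \prod_{W\in\mathbf D}t_W\Bigg), \tag{A.1}$$

which has the form (2).

*Case 2: some childless node $W$ is outside $\mathbf Z$.* By symmetry, assume $W\notin\mathbf Y$. Delete $W$ to obtain $G'$. As $W$ occurs only in $t_W$ and $\sum_W t_W=1$, the marginal of $p$ on $G'$ is the product of the other tables. Also, a path that is active in $G'$ is active in $G$. So if $W\notin\mathbf X$, the induction hypothesis gives (2).

If $W\in\mathbf X$, put

$$\mathbf U=(\mathbf X\setminus\{W\})\cup(\mathrm{pa}(W)\setminus\mathbf Z).$$

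This collection is disjoint from $\mathbf Z$. It is also disjoint from $\mathbf Y$, because an arrow from $\mathbf Y$ to $W$ would be an active path.

An active path in $G'$ from $\mathbf U$ to $\mathbf Y$ cannot start in $\mathbf X$. Nor can it start at a parent $U\notin\mathbf Z$ of $W$: prefixing $W\leftarrow U$ makes $U$ a non-collider and yields an active path in $G$ from $\mathbf X$ to $\mathbf Y$. So $\mathbf U$ and $\mathbf Y$ are d-separated by $\mathbf Z$ in $G'$, and by induction $p(\mathbf u,\mathbf y,\mathbf z)=h(\mathbf u)g(\mathbf y)$ with $h,g\ge0$.

The table $t_W$ involves only $W$, $\mathbf U$ and $\mathbf Z$, so it factors out of the sum over the other variables: $p(w,\mathbf u,\mathbf y,\mathbf z)=t_W\,p(\mathbf u,\mathbf y,\mathbf z)$. Therefore

$$p(\mathbf x,\mathbf y,\mathbf z)=\Bigg(\sum_{\mathbf U\setminus\mathbf X}t_W\,h(\mathbf u)\Bigg)\,g(\mathbf y), \tag{A.2}$$

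which has the form (2). ∎

**PROOF (Theorem 6).** Every $p\in\mathcal P$ is positive, so Lemma 4 gives

$$p(\mathbf x|\mathbf y,\mathbf z)=\frac{f(\mathbf x)}{\sum_{\mathbf X}f}=p(\mathbf x|\mathbf z). \tag{A.3}$$

For a mixture $q=\sum_k\alpha_kp_k$ of members of $\mathcal P$ and a nonempty event $B$, Bayes rule gives $q(\mathbf X|B)=\sum_k\beta_k\,p_k(\mathbf X|B)$, with weights $\beta_k\propto\alpha_kp_k(B)$. Any weights $\beta_k$ can be obtained in this way, by taking $\alpha_k\propto\beta_k/p_k(B)$. Hence

$$K(\mathbf X|B)=\operatorname{conv}\{p(\mathbf X|B):p\in\mathcal P\}. \tag{A.4}$$

Expressions (A.3) and (A.4) give $K(\mathbf X|\mathbf y,\mathbf z)=K(\mathbf X|\mathbf z)$. Exchanging $\mathbf X$ and $\mathbf Y$ completes the proof. ∎

**PROOF (Theorem 7).** Components with $p_k(B)=0$ drop out when a mixture is conditioned on $B$. So Expression (A.4) remains valid with $p$ restricted to $p(B)>0$, and it suffices to show that

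$$\{p(\mathbf X|\mathbf y,\mathbf z):p\in\mathcal P,\ p(\mathbf y,\mathbf z)>0\}=\{p(\mathbf X|\mathbf z):p\in\mathcal P,\ p(\mathbf z)>0\}.$$

Expression (A.3) holds whenever $p(\mathbf y,\mathbf z)>0$, so the left set is contained in the right one.

For the converse, run the proof of Lemma 4 with the same choices for all members of $\mathcal P$; this is possible because the choices depend only on $G$, $\mathbf X$, $\mathbf Y$ and $\mathbf Z$. The nodes then fall into two fixed groups, such that $f$ depends only on the tables of the first and $g$ only on those of the second. Indeed, in Case 1 the groups are $\mathbf C$ and $\mathbf D$, by (A.1). In Case 2, with $W\notin\mathbf Y$, take the groups for $G'$ and add $W$ to the first: its table is either unused or enters only $f$, by (A.2).

Take $p\in\mathcal P$ with $p(\mathbf z)>0$ and factors $f,g$. By hypothesis there is $p'\in\mathcal P$ with $p'(\mathbf y,\mathbf z)>0$; call its factors $f',g'$. Then $\sum_{\mathbf X}f>0$ and $g'(\mathbf y)>0$. Let $r$ use the tables of $p$ on the first group and those of $p'$ on the second. By Definition 3, $r\in\mathcal P$, and $r(\mathbf x,\mathbf y,\mathbf z)=f(\mathbf x)g'(\mathbf y)$. Hence $r(\mathbf y,\mathbf z)>0$ and

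$$r(\mathbf x|\mathbf y,\mathbf z)=\frac{f(\mathbf x)}{\sum_{\mathbf X}f}=p(\mathbf x|\mathbf z).$$

This proves the reverse inclusion. The last assertion of the theorem follows by symmetry. ∎
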